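# Proportional Response in Linear Fisher Markets and Gradient Descent with Lipschitz Bregman Kernels Have Polynomial Smoothed Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a small random perturbation of the linear part of the objective turns the $O(1/t)$ guarantees of Birnbaum, Devanur and Xiao into polynomial bounds for solving the perturbed instance to high precision.

- *Let a convex function be $\gamma$-smooth relative to a convex kernel on a compact convex set in $\mathbb R^N$, and let the kernel's gradient be bounded by $G$. After a uniform or Gaussian linear perturbation of size $\sigma$, Bregman gradient descent reaches relative error $\epsilon$ in an expected number of steps polynomial in $N$, $\gamma G/\sigma$ and $\log(1/\epsilon)$. No strong convexity, error bound or symmetry of the divergence is assumed. The bound on the gradient cannot be dropped, even for the entropy kernel.*
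- *Take any linear Fisher market and perturb the logarithms of its nonzero utilities independently and uniformly in $[-\sigma,\sigma]$. The unmodified* Proportional Response *dynamics then brings all prices within a factor $1\pm\epsilon$ of equilibrium in an expected number of rounds polynomial in the input length, $1/\sigma$ and $\log(1/\epsilon)$. With high probability it converges linearly, at a rate that is tight up to a logarithmic factor.*
- *For spending constraint utilities, a polynomial smoothed bound holds for the objective gap once the bids are kept above a small floor depending on $\epsilon$.*

## 1 Introduction

Birnbaum, Devanur and Xiao [BDX10] identified the Proportional Response (PR) dynamics [WZ07, Zha09] as gradient descent with a Bregman divergence. They proved an $O(1/t)$ rate under a condition now called *relative smoothness*. They also remarked on how quickly PR converges in practice, and asked whether a better bound could be proved. An $O(1/t)$ rate does not give a polynomial-time algorithm, since each further bit of accuracy may double the running time. Under relative smoothness alone, no first-order method has a better dimension-free rate [DTdB22, AO26].

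In this paper we show that this slow behavior is unstable, in the sense of smoothed analysis [ST04]. Our starting point is a feature of the convex program in [BDX10]: the utilities enter it only through a linear term, and relative smoothness is unaffected by linear terms. Noise in the utilities is therefore a random *tilt* of the objective. A tilt adds no curvature, and yet it suffices for polynomial convergence. This holds for every kernel with bounded gradient, and for the market dynamics exactly as it was defined.

### 1.1 Fisher Markets with Perturbed Utilities

A market has $n$ buyers and $m$ divisible goods, each in unit supply. The budgets $B_i>0$ sum to 1. An adversary chooses numbers $\bar u_{ij}\in\{0\}\cup[u_{\min},1]$. Let $E$ be the set of pairs with $\bar u_{ij}>0$, and let $N=|E|$. We assume that every buyer and every good occurs in $E$, and all sums over pairs are restricted to $E$. The utility of buyer $i$ for a unit of good $j$ is

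$$u_{ij}=\bar u_{ij}e^{-c_{ij}},$$

where the $c_{ij}$ are independent and uniform in $[-\sigma,\sigma]$, with $0<\sigma\le1$. The budgets are not perturbed.

Let $S=\{b\in\mathbb R_+^E:\sum_j b_{ij}=B_i\ \forall i\}$ be the set of bid vectors. Bids determine prices $p_j=\sum_i b_{ij}$. They form an *equilibrium* if every buyer bids only on goods that maximize $u_{ij}/p_j$. The equilibria are the minimizers over $S$ of

$$\varphi_c(b)=-\sum_{i,j}b_{ij}\log \bar u_{ij}+\sum_j p_j\log p_j+\langle c,b\rangle \tag{1}$$

(see [Shm09, BDX10]). They all have the same price vector $p^\star$.

### 1.2 Generalized Gradient Descent under a Random Tilt

Let $C\subset\mathbb R^N$ be nonempty, compact and convex. Let $f$ and $h$ be convex and differentiable on an open convex set containing $C$. Write $d_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ for the Bregman divergence of the *kernel* $h$. The relative smoothness condition is that, for some $\gamma>0$,

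$$d_f(x,y)\le\gamma\, d_h(x,y)\qquad\forall x,y\in C. \tag{2}$$

For a tilt $c\in\mathbb R^N$, put $f_c(x)=f(x)+\langle c,x\rangle$ and $\operatorname{gap}(x)=f_c(x)-\min_C f_c$. Generalized gradient descent, or mirror descent, is the iteration

$$x(t+1)\in\arg\min_{x\in C}\big\{\langle\nabla f_c(x(t)),x\rangle+\gamma\, d_h(x,x(t))\big\}. \tag{3}$$

Fix any norm on $\mathbb R^N$, and let $G,\Delta>0$ satisfy $\|\nabla h(x)\|\le G$ and $d_h(x,y)\le\Delta$ for all $x,y\in C$.

**Theorem 1.** *Assume (2), and let $c$ be uniform in the ball $\|c\|\le\sigma$. For $0<\epsilon\le\gamma\Delta/2$, put*

$$\kappa=\lceil 640\,\gamma GN^2/\sigma\rceil,\qquad r=\lceil\log_2(\gamma\Delta/\epsilon)\rceil .$$

*There is an integer $T=T(c)$ such that every run of (3), from every starting point, has $\operatorname{gap}(x(t))\le\epsilon$ for all $t\ge T$, and*

$$\mathbb E\,T\le 1+\kappa r(r+2).$$

*Moreover, for every $\rho\in(0,1)$, with probability at least $1-\rho$,*

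$$T\le 1+\frac{2\kappa r}{\rho}\Big(2+\log\frac{3r}{\rho}\Big).$$

*For the Euclidean norm and $c\sim\mathcal N(0,\sigma^2I)$, the same holds with $N^{3/2}$ in place of $N^2$.*

The algorithm does not know $\sigma$ or $\epsilon$. The kernel need not be strictly convex or have a Lipschitz gradient, and $C$ need not be a polytope. For the entropy or the von Neumann entropy, with coordinates or eigenvalues restricted to $[\lambda,1]$, one has $G=\log(1/\lambda)$ in the maximum or operator norm. An exponentially small $\lambda$ thus costs only a polynomial factor.

The theorem rests on two lemmas. The first says that a randomly tilted function grows away from its minimizer at least as fast as any prescribed divergence of small slope.

**Lemma 2.** *Let $F$ be continuous on $C$. Let $\psi$ be convex and differentiable on a neighborhood of $C$, with $\|\nabla\psi\|\le H$ on $C$. Let $c$ be uniform in the ball of radius $\sigma$. With probability at least $1-NH/\sigma$, there is a point $z\in C$ such that*

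$$F_c(x)-F_c(z)\ge d_\psi(x,z)\qquad\forall x\in C. \tag{4}$$

*For the Euclidean norm and $c\sim\mathcal N(0,\sigma^2I)$, the probability is at least $1-\sqrt N H/\sigma$.*

Taking $\psi$ proportional to $h$ is not enough. It bounds $d_h(x,z)$, whereas the progress of (3) is governed by $d_h(z,x)$, and the ratio of the two can be arbitrarily large. The second lemma removes this obstacle by replacing the kernel, in the analysis only, with a different function at each scale.

**Lemma 3.** *For every $\tau>0$ there is a smooth convex function $\psi_\tau$ on $\mathbb R^N$, with $\|\nabla\psi_\tau\|\le G$, such that for all $x,z\in C$,*

$$d_{\psi_\tau}(x,z)<\tau/32\quad\Longrightarrow\quad d_h(z,x)\le5N\tau .$$

Theorem 1 fails for kernels with unbounded gradient. The following is proved in Appendix A.

**Proposition 4.** *For every $N$ there are a box $C\subset[0,1]^N$, a convex $f$ satisfying (2) with $\gamma=25$ and $h(x)=\sum_k(x_k\log x_k-x_k)$, and a starting point with coordinates at least $96^{-N}/4$, with the following property. For every $c$ with $\|c\|_\infty\le1/2$, iteration (3) has $\operatorname{gap}(x(t))\ge\frac38\,96^{-N}$ for all $t<3^{N-1}$.*

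### 1.3 Proportional Response Dynamics

In each round of PR, a buyer divides her budget in proportion to the utility she has just received from each good:

$$b_{ij}(t+1)=B_i\,\frac{u_{ij}b_{ij}(t)/p_j(t)}{\sum_k u_{ik}b_{ik}(t)/p_k(t)}. \tag{5}$$

This is iteration (3) for $\varphi_c$, with the entropy kernel and $\gamma=1$ [BDX10, Theorem 6 and Lemma 7]. Fix any initial vector $b(0)\in S$ with positive entries. Let $\beta$ be its smallest entry, and put

$$\underline p=e^{-2}\beta u_{\min}.$$

Note that $\beta\le1/N$. If every buyer starts by splitting her budget equally, then $\beta\ge\min_iB_i/m$, so $\log(1/\underline p)$ is at most linear in the input length.

**Theorem 5.** *Let $\rho\in(0,1)$ and $L=\log\frac1{\sigma\rho\underline p}$. With probability at least $1-\rho$, the perturbed linear market has a unique equilibrium $b^\star$, and the following holds for an absolute constant $K$. For all $\epsilon\in(0,1)$ and all*

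$$t\ \ge\ K\,\frac{NL}{\sigma\rho}\Big(mL^3+\log\frac1\epsilon\Big),$$

*we have $\|b(t)-b^\star\|_1\le\epsilon$, $\operatorname{gap}(b(t))\le\epsilon$, and $|p_j(t)/p_j^\star-1|\le\epsilon$ for every good $j$.*

The dependence on the budgets and utilities is polylogarithmic. The guarantee therefore covers goods whose prices are exponentially small.

By Proposition 4, Theorem 5 cannot follow from relative smoothness alone. The danger is that a bid which is needed at equilibrium is first driven so low that it takes exponentially long to recover. We show that this does not happen in any linear market, perturbed or not. Let

$$A(t)=1+\log(t/\underline p^2).$$

**Lemma 6.** *For every $c\in[-1,1]^E$, all equilibrium prices are at least $\underline p$. If $b^\star_{ij}>0$ in some equilibrium, then $b_{ij}(t)\ge\exp(-3mA(t)^2)$ for all $t\ge1$.*

### 1.4 Related Work and Motivation

Equilibria of linear Fisher markets can be computed centrally in polynomial time [DPSV08]. A separate question is whether traders following a simple local rule find them comparably fast. PR is a natural candidate because it is stateless and has no parameters. For linear utilities, the bounds of [Zha09, BDX10] are polynomial in $1/\epsilon$. Linear convergence is known for CES utilities, at rates that degenerate in the linear limit [Zha09, CCT18]. Gao and Kroer [GK20] prove linear convergence of Euclidean projected gradient methods, with rates that depend on Hoffman constants. Kolumbus, Levy and Nisan [KLN23] show that generic markets have unique equilibrium bids, and that asynchronous PR converges to them. We are not aware of an earlier smoothed polynomial bound for PR.

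Condition (2) was rediscovered and developed in [BBT17, LFN18]. Linear rates under it have been obtained from additional hypotheses, such as relative strong convexity [LFN18], or gradient dominance together with a positive symmetry coefficient [BBC+19]. Theorem 1 needs none of these.

The closest smoothed analyses that we know are the following. Anagnostides and Sandholm [AS24] prove polynomial smoothed complexity for Euclidean gradient methods in zero-sum matrix games. Their bound for the entropic method is not polynomial. Cortild and Cartis [CC26] obtain bounds logarithmic in $1/\epsilon$ for convex problems under Wishart perturbations.

Our tools have several sources. Lemma 2 is a continuous relative of the isolation lemma [MVV87, BV06]. Its proof combines the injection argument of Ta-Shma [TS15] with the contact sets of the Alexandrov–Bakelman–Pucci method [CC95]. For quadratic $\psi$ it quantifies the known genericity of quadratic growth (see, e.g., [BDL11]). The function in Lemma 3 is a log-Laplace transform, as in the entropic barrier of Bubeck and Eldan [BE15]. The proof of Lemma 6 uses the nonexpansiveness of order-preserving maps [CT80], and it follows a regularization path, as in the study of annealed Sinkhorn iterations [Chi24]. The main new steps are Lemmas 3 and 6.

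**Organization:** Section 2 proves Theorem 1. Section 3 proves Theorem 5 and treats spending constraints. Section 4 derives bounds in expectation and shows how far the rates are tight. Section 5 lists open questions.

## 2 Gradient Descent

We use the algorithm only through the following facts. They hold for $f_c$ because (2) is invariant under tilts. They also hold for PR, where $d_h$ is the KL-divergence $D(\cdot\,\|\,\cdot)$.

**Lemma 7** ([BDX10, Lemmas 5 and 8])**.** *Along (3), $\operatorname{gap}(x(t))$ is nonincreasing. For every minimizer $z$ of $f_c$ on $C$,*

$$\operatorname{gap}(x(t+1))\le\gamma d_h(z,x(t))-\gamma d_h(z,x(t+1)).$$

*Consequently, $\operatorname{gap}(x(t+k))\le\gamma d_h(z,x(t))/k$ for all $k\ge1$.*

The central estimate is a tail bound on the time needed to halve the error.

**Lemma 8.** *For every $\delta>0$ and integer $k\ge1$, there is a measurable set $\mathcal G_{\delta,k}$ of tilts, of probability at least $1-\kappa/k$, on which $\operatorname{gap}(x(t))\le\delta$ implies $\operatorname{gap}(x(t+k))\le\delta/2$ in every run.*

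*Proof.* Let $\mu=640\gamma N/k$ and $\tau=64\delta/\mu$. Apply Lemma 2 with $F=f$ and $\psi=\mu\psi_\tau$, so that $H=\mu G$. The failure probability is at most $\kappa/k$. Otherwise the point $z$ in (4) is a minimizer, and $\operatorname{gap}(x(t))\le\delta$ gives

$$d_{\psi_\tau}(x(t),z)\le\delta/\mu<\tau/32 .$$

By Lemma 3, $d_h(z,x(t))\le5N\tau=\delta k/(2\gamma)$. Now apply Lemma 7. □

We derive the theorem first, and then return to Lemmas 2 and 3.

*Proof of Theorem 1.* After one step the gap is at most $\gamma\Delta$. For $0\le j<r$, let $\delta_j=2^{-j}\gamma\Delta$. Let $T_j$ be the least $k$ with $c\in\mathcal G_{\delta_j,k}$, or $2^r$ if that is smaller. Then $T_j$ steps reduce a gap of at most $\delta_j$ to at most $\delta_j/2$. When $T_j=2^r$ this follows directly from Lemma 7. So we may take $T=1+\sum_jT_j$.

Since $\Pr(T_j>k)\le\kappa/k$, every integer $q\ge1$ satisfies

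$$\mathbb E\min(T_j,\kappa q)\le\kappa+\sum_{k=\kappa}^{\kappa q-1}\frac\kappa k\le\kappa(2+\log q). \tag{6}$$

Taking $q=2^r$ bounds the expectation of $T$. Next take $q=\lceil2r/\rho\rceil\le3r/\rho$. The probability that some $T_j$ exceeds $\kappa q$ is at most $\rho/2$. By (6) and Markov's inequality, the probability that $\sum_j\min(T_j,\kappa q)$ exceeds $(2\kappa r/\rho)(2+\log q)$ is also at most $\rho/2$. □

*Proof of Lemma 2.* Let $Q$ be the unit ball. We may assume $H<\sigma$. First replace $C$ by a finite subset $X$. For $z\in X$, let $W_z$ be the set of $a\in(\sigma-H)Q$ for which $z$ is the unique minimizer of $F-\psi+\langle a,\cdot\rangle$ on $X$. These sets partition $(\sigma-H)Q$, up to finitely many hyperplanes.

If $a\in W_z$ and $c=a-\nabla\psi(z)$, then $c\in\sigma Q$, and for all $x\in X\setminus\{z\}$,

$$F_c(x)-F_c(z)>\psi(x)-\psi(z)-\langle\nabla\psi(z),x-z\rangle=d_\psi(x,z)\ge0 .$$

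Thus (4) holds on $X$, and $z$ is the unique minimizer of $F_c$ on $X$. In particular, the translates $W_z-\nabla\psi(z)$ are pairwise disjoint. Their union has the volume of $(\sigma-H)Q$, so it has probability $(1-H/\sigma)^N\ge1-NH/\sigma$.

Now take finite sets $X_1\subseteq X_2\subseteq\cdots$ whose union is dense in $C$. With probability at least $1-NH/\sigma$, the tilt is good for infinitely many $X_k$, by the reverse Fatou lemma. Any limit point $z$ of the corresponding points $z_k$ satisfies (4) on $C$, because $F$, $\psi$ and $\nabla\psi$ are continuous. By the same compactness argument the set of good tilts is closed, and hence measurable.

Finally, $\mathcal N(0,\sigma^2I)$ is a mixture of uniform distributions on Euclidean balls of radius $\sigma R$, where $R^2$ is chi-squared with $N+2$ degrees of freedom. Since $\mathbb E[1/R]\le(\mathbb E[1/R^2])^{1/2}=N^{-1/2}$, the Gaussian claim follows. □

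For Lemma 3 we need two published facts about log-concave distributions.

- A log-concave probability density on $\mathbb R^N$ is, at its mean, at least $e^{-N}$ times its maximum [Fra97].
- A centered log-concave real random variable $Y$ satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ [BE15].

*Proof of Lemma 3.* Let $h^*(\theta)=\max_{x\in C}\{\langle\theta,x\rangle-h(x)\}$, which is finite and convex. Define

$$\psi_\tau(y)=\tau\log\int_{\|\theta\|\le G}\exp\Big(\frac{\langle\theta,y\rangle-h^*(\theta)}{\tau}\Big)\,d\theta .$$

Let $\nu_y$ be the log-concave distribution on the ball whose density is proportional to the integrand. The function $\psi_\tau$ is smooth and convex, and $\nabla\psi_\tau(y)$ is the mean of $\nu_y$. Hence $\|\nabla\psi_\tau\|\le G$.

We first claim that

$$\langle\nabla\psi_\tau(y)-\nabla h(x),\,y-x\rangle\ge-N\tau\qquad\forall y\in\mathbb R^N,\ x\in C. \tag{7}$$

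Put $\bar\theta=\nabla\psi_\tau(y)$ and $\theta=\nabla h(x)$. Both lie in the ball, so the first fact above gives

$$\langle\bar\theta,y\rangle-h^*(\bar\theta)\ge\langle\theta,y\rangle-h^*(\theta)-N\tau .$$

By convexity of $h$ and the definition of $h^*$,

$$\langle\theta,x\rangle-h^*(\theta)=h(x)\ge\langle\bar\theta,x\rangle-h^*(\bar\theta).$$

Adding the two inequalities proves (7).

Now fix $x\ne z$ in $C$ with $d_{\psi_\tau}(x,z)<\tau/32$. Let $v=x-z$ and $g(s)=\psi_\tau(z+sv)/\tau$. Then $g''(s)>0$ and $g'''(s)$ are the second and third central moments of $\langle\theta,v\rangle/\tau$ under $\nu_{z+sv}$. This variable is log-concave. By the second fact, $w=(g'')^{-1/2}$ is 1-Lipschitz on $\mathbb R$.

If $w(0)\le3$, then $g''\ge1/16$ on $[0,1]$, and

$$d_{\psi_\tau}(x,z)=\tau\int_0^1(1-s)g''(s)\,ds\ge\tau/32,$$

contrary to assumption. So $w(0)>3$. It follows that $g''\le1$ on $[-1,2]$, and $g'(2)-g'(-1)\le3$.

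Apply (7) to the pair $(z+2v,\,x)$ and to the pair $(z-v,\,z)$. This gives

$$\langle\nabla h(x),v\rangle\le\tau(g'(2)+N),\qquad\langle\nabla h(z),v\rangle\ge\tau(g'(-1)-N).$$

Therefore

$$d_h(z,x)\le d_h(z,x)+d_h(x,z)=\langle\nabla h(x)-\nabla h(z),v\rangle\le(2N+3)\tau\le5N\tau .\qquad\square$$

## 3 PR under Perturbed Utilities

In this section we prove Theorem 5 and Lemma 6. We write $e$ for a pair in $E$, and put $\operatorname{kl}(x,y)=x\log(x/y)-x+y$. Then $D(a\,\|\,b)=\sum_e\operatorname{kl}(a_e,b_e)$ for $a,b\in S$. Set

$$\mu=\frac{\sigma\rho}{8NL},\qquad\eta=\frac{\mu\underline p}{4}.$$

Since $L\ge2+\log N$, we have $\log(1/\eta)\le2L-2+\log(32L)\le4L$.

The randomness is used only in the following error bound.

**Lemma 9.** *With probability at least $1-\rho$, the equilibrium $b^\star$ is unique, each of its positive entries is at least $\eta$, and the following holds. If $R\ge1$ and $b\in S$ satisfies $b\ge e^{-R}b^\star$ entrywise, then*

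$$D(b^\star\|\,b)\le\frac{17R}{\mu}\operatorname{gap}(b).$$

*Proof.* For $0<\zeta\le1/2$, let $\chi_\zeta(b)=\sum_e\big((b_e+\zeta)\log(b_e+\zeta)-b_e\big)$. On $S$ its gradient has maximum norm at most $\log(1/\zeta)$. Apply Lemma 2 to the function (1) on $S$, with $\psi=\mu\chi_\eta$. With probability at least $1-\rho/2$, there is a $b^\star\in S$ with

$$\operatorname{gap}(b)\ge\mu\sum_e\operatorname{kl}(b_e+\eta,\,b_e^\star+\eta)\qquad\forall b\in S, \tag{8}$$

and this $b^\star$ is the unique minimizer.

Next apply Lemma 2 with $\psi=\frac{\sigma\rho}{2N\log(1/\zeta)}\chi_\zeta$, along a sequence $\zeta\to0$. With probability at least $1-\rho/2$, its conclusion holds for infinitely many of these $\zeta$. Since $\operatorname{kl}(x+\zeta,\zeta)/\log(1/\zeta)\to x$, on both events we also have

$$\operatorname{gap}(b)\ge\frac{\sigma\rho}{2N}\sum_{e:\,b_e^\star=0}b_e\ \ge\ \mu\sum_{e:\,b_e^\star=0}\operatorname{kl}(b_e^\star,b_e). \tag{9}$$

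Suppose that $b^\star_{ij}>0$. If this is the only positive bid of buyer $i$, it equals $B_i\ge\eta$. Otherwise choose $k\ne j$ with $b^\star_{ik}>0$, and move an amount $s$ from $b^\star_{ik}$ to $b^\star_{ij}$. Both sides of (8) vanish to first order at $s=0$. Comparing second derivatives, and using the price bound of Lemma 6, we get

$$\frac{\mu}{b^\star_{ij}+\eta}\le\frac1{p_j^\star}+\frac1{p_k^\star}\le\frac2{\underline p}.$$

Hence $b^\star_{ij}\ge\mu\underline p/2-\eta=\eta$.

Finally, let $y=b_e^\star\ge\eta$ and $x=b_e\ge e^{-R}y$. If $x\ge y/2$, we use $\operatorname{kl}(y,x)\le(x-y)^2/x$. If $x<y/2$, we use $\operatorname{kl}(y,x)\le Ry$. In both cases,

$$\operatorname{kl}(y,x)\le\frac{4R(x-y)^2}{\max(x,y)}\le\frac{8R(x-y)^2}{\max(x,y)+\eta}\le16R\operatorname{kl}(x+\eta,y+\eta).$$

The last step is Taylor's theorem. Sum this over the support of $b^\star$, apply (8), and add (9). □

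*Proof of Theorem 5.* Assume the event of Lemma 9, and let $\Phi(t)=D(b^\star\|\,b(t))$. By Lemma 7, $\Phi$ is nonincreasing and $\Phi(t)-\Phi(t+1)\ge\operatorname{gap}(b(t+1))$. So whenever $b(t+1)\ge e^{-R}b^\star$ with $R\ge1$,

$$\Phi(t+1)\le\frac{\Phi(t)}{1+\mu/(17R)}\le e^{-\mu/(34R)}\,\Phi(t). \tag{10}$$

Let $T_0=\lceil K_0NmL^4/(\sigma\rho)\rceil$. By Lemma 6, we may use $R=3mA(T_0)^2$ during the first $T_0$ rounds. Since $A(T_0)=O(L+\log K_0)$, a large enough absolute constant $K_0$ ensures that $\mu T_0/(34R)\ge6L$. Also $\Phi(0)\le\log(1/\beta)\le L$. Therefore

$$\Phi(T_0)\le Le^{-6L}\le\eta/4 .$$

From then on, every pair in the support of $b^\star$ has $\operatorname{kl}(b_e^\star,b_e(t))\le b_e^\star/4$. Since $\operatorname{kl}(y,x)\ge e^{-1}y$ whenever $x\le e^{-1}y$, this forces $b(t)\ge e^{-1}b^\star$. We may thus take $R=1$ in (10), and obtain

$$\Phi(t)\le\exp\Big(-\frac{\sigma\rho\,(t-T_0)}{272\,NL}\Big)\qquad\forall t\ge T_0. \tag{11}$$

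For $t$ as in the theorem, (11) gives $\Phi(t-1)\le(\epsilon\underline p)^2/2$. The three conclusions follow from $\operatorname{gap}(b(t))\le\Phi(t-1)$, Pinsker's inequality $\|b(t)-b^\star\|_1^2\le2\Phi(t)$, and $p_j^\star\ge\underline p$. □

It remains to prove Lemma 6. The rest of this argument is deterministic. For real $t\ge1$ and $y\in\mathbb R^m$, define

$$s_{ij}(t,y)=B_i\,\frac{b_{ij}(0)\,u_{ij}^te^{-ty_j}}{\sum_kb_{ik}(0)\,u_{ik}^te^{-ty_k}},\qquad V_t(y)_j=ty_j+\log\sum_is_{ij}(t,y).$$

Let $y(t)=\frac1t\sum_{t'<t}\log p(t')$ be the average of the past log-prices. Unrolling (5) shows that, for integers $t\ge1$,

$$b(t)=s(t,y(t)),\qquad(t+1)\,y(t+1)=V_t(y(t)). \tag{12}$$

In $V_t(y)_j$, the term $ty_j$ cancels the factor $e^{-ty_j}$. Hence $V_t$ is order preserving, and $V_t(y+a\mathbf 1)=V_t(y)+ta\mathbf 1$ for scalars $a$. It follows that

$$\|V_t(y)-V_t(y')\|_\infty\le t\,\|y-y'\|_\infty. \tag{13}$$

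So $V_t/(t+1)$ is a contraction. Its fixed point $q(t)$ is smooth in $t$, by the implicit function theorem, and satisfies

$$e^{q_j(t)}=\sum_is_{ij}(t,q(t)). \tag{14}$$

These are the equilibrium prices of a CES market with elasticity $t+1$. We show that they move slowly.

**Lemma 10.** *For all $t\ge1$, we have $\underline p\le e^{q_j(t)}\le1$ for every $j$, and $\|q'(t)\|_\infty\le mA(t)/t^2$. Moreover, $q(t)\to\log p^\star$ as $t\to\infty$.*

*Proof.* Abbreviate $s_{ij}=s_{ij}(t,q(t))$. The upper bound on the prices follows from (14). For the lower bound, take a buyer $i$ with $ij\in E$, and let $k$ maximize $u_{ik}e^{-q_k}$. Then $e^{q_k}\ge s_{ik}\ge b_{ik}(0)\ge\beta$, and so $e^{q_j}\ge(u_{ij}/u_{ik})e^{q_k}\ge\underline p$.

Put $a_{ij}=t(\log u_{ij}-q_j)$, $v=t^2q'$ and $w_{ijk}=s_{ij}s_{ik}/B_i$. Then $ta_{ij}'=a_{ij}-v_j$ and $s_{ij}'=\sum_kw_{ijk}(a'_{ij}-a'_{ik})$. Differentiating (14) and multiplying by $t$ gives

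$$\frac{e^{q_j}v_j}{t}=\sum_{i,k}w_{ijk}\big[(a_{ij}-a_{ik})-(v_j-v_k)\big]. \tag{15}$$

The summand is antisymmetric in $j$ and $k$.

Write $A=A(t)$, and suppose that $\max_j\omega v_j>mA$ for a sign $\omega\in\{1,-1\}$. Sort $0$ together with the positive values among the $\omega v_j$. Two consecutive values must differ by at least $A$. Let $J$ be the nonempty set of goods above this gap. Then $\omega v_j\ge A$ for $j\in J$, and $\omega(v_j-v_k)\ge A$ for $j\in J$, $k\notin J$.

Multiply (15) by $\omega$ and sum over $j\in J$. The terms with $k\in J$ cancel. Using $x\le e^x$, and then extending the sum to all ordered pairs $(j,k)$, we get

$$\frac{A\underline p}{t}\le\sum_i\sum_{j\in J,\,k\notin J}w_{ijk}\big[\omega(a_{ij}-a_{ik})-A\big]\le e^{-A}\sum_{i,j,k}w_{ijk}\,e^{a_{ij}-a_{ik}} .$$

By the definition of $s$,

$$w_{ijk}\,e^{a_{ij}-a_{ik}}=\frac{s_{ij}^2}{B_i}\cdot\frac{b_{ik}(0)}{b_{ij}(0)}\le\frac{s_{ij}\,b_{ik}(0)}{\beta}.$$

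The triple sum is therefore at most $1/\beta\le1/\underline p$. This yields $Ae^A\le t/\underline p^2$, contradicting the definition of $A$. Hence $\|v\|_\infty\le mA$.

The bound on $q'$ is integrable, so $q(t)$ has a limit $q^\infty$. If $j$ does not maximize $u_{ij}e^{-q^\infty_j}$ for buyer $i$, then $s_{ij}\to0$. By (14), every limit point of $s(t,q(t))$ is thus an equilibrium with prices $e^{q^\infty}$. These prices must equal $p^\star$. □

*Proof of Lemma 6.* The price bound follows from Lemma 10. Let $Z_t=t\|y(t)-q(t)\|_\infty$. The entries of both $p(0)$ and $e^{q(1)}$ lie in $[\underline p,1]$, so $Z_1\le A(1)$. By (12), (13) and Lemma 10,

$$Z_{t+1}\le Z_t+(t+1)\|q(t+1)-q(t)\|_\infty\le Z_t+\frac{mA(t+1)}{t}.$$

Hence $Z_t\le mA(t)(2+\log t)$. Integrating the bound on $q'$ from $t$ to $\infty$ gives $t\|q(t)-\log p^\star\|_\infty\le m(A(t)+1)$. Since $A(t)\ge5+\log t$, we conclude that

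$$t\,\|y(t)-\log p^\star\|_\infty\le mA(t)(4+\log t)\le mA(t)^2 .$$

If $b^\star_{ij}>0$, then $u_{ij}/p_j^\star\ge u_{ik}/p_k^\star$ for all $k$. By (12),

$$b_{ij}(t)\ge b_{ij}(0)\,e^{-2t\|y(t)-\log p^\star\|_\infty}\ge\beta e^{-2mA(t)^2}\ge e^{-3mA(t)^2}.\qquad\square$$

### 3.1 Extension to Spending Constraint Utilities

In the spending constraint model [Vaz10], a buyer may have several *segments* for the same good. Segment $e$ has a utility rate $u_e$ and a cap $B_e>0$ on the money spent through it. Let $N$ now denote the number of segments. We assume that every good has a segment, and that the caps of each buyer $i$ sum to at least $B_i$. As before, $u_e=\bar u_ee^{-c_e}$, with $\bar u_e\in[u_{\min},1]$ and independent uniform $c_e\in[-\sigma,\sigma]$, $\sigma\le1$. The minimizers of (1), summed over segments and subject to the additional constraints $b_e\le B_e$, are equilibria [BDX10, Theorem 2].

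Here we do not analyze the original capped dynamics, but add a floor to it. Let $\bar b$ be the bid vector in which each buyer divides her budget in proportion to her caps. For $\epsilon\in(0,1)$, put

$$\lambda=\frac{\epsilon}{2\log(m/u_{\min})+4},\qquad G=\log\frac1{\lambda\min_e\bar b_e}.$$

Starting from $\bar b$, buyer $i$ updates her segment $e$ for good $j$ by

$$b_e(t+1)=\operatorname{median}\Big\{\lambda\bar b_e,\ \ \alpha_i\frac{u_eb_e(t)}{p_j(t)},\ \ B_e\Big\}, \tag{16}$$

where $\alpha_i>0$ is chosen so that her bids sum to $B_i$.

**Theorem 11.** *The dynamics (16) comes within $\epsilon$ of the optimum of the perturbed spending constraint program, and stays there, after an expected $O\big(N^2G\log^2(2G/\epsilon)/\sigma\big)$ rounds.*

*Proof.* Let $C$ be the set of feasible bids with $b\ge\lambda\bar b$, and let $h(b)=\sum_e(b_e\log b_e-b_e)$. By the KKT conditions, (16) is iteration (3) on $C$ with $\gamma=1$. Condition (2) is the log-sum inequality $D(p(a)\,\|\,p(b))\le D(a\,\|\,b)$. On $C$ we have $\|\nabla h\|_\infty\le G$ and $d_h\le G$. Apply Theorem 1 with accuracy $\epsilon/2$.

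It remains to bound the cost of the floor. If $b^\star$ is optimal without it, then $(1-\lambda)b^\star+\lambda\bar b\in C$. The objective varies by at most $\log(m/u_{\min})+2$ over all feasible bids. By convexity, the floor raises the optimum by at most $\epsilon/2$. □

## 4 Convergence Properties

### 4.1 Expected Time and Exact Support

We return to unmodified PR in linear markets. The tail in Theorem 5 is light enough to give a bound in expectation.

**Corollary 12.** *Let $\epsilon\in(0,1)$ and $\Lambda=\log\frac1{\sigma\epsilon\underline p}$. Let $T_\epsilon$ be the first round from which the gap and all relative price errors stay at most $\epsilon$. Then $\mathbb E\,T_\epsilon=O(Nm\Lambda^5/\sigma)$.*

*Proof.* For every $c$, Lemma 7 gives $\operatorname{gap}(b(t))\le\log(1/\beta)/t$. Also $\frac12\|p(t)-p^\star\|_1^2\le\operatorname{gap}(b(t))$, by [BDX10, Lemma 18] and Pinsker's inequality. So $T_\epsilon\le M$ always, for some $M=e^{O(\Lambda)}$.

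For $\rho\ge1/M$ we have $L=O(\Lambda)$. Theorem 5 then gives $\Pr(T_\epsilon>k)=O(Nm\Lambda^4/(\sigma k))$ for $1\le k\le M$. Sum over $k$. □

The bids also reveal the exact combinatorial structure of the equilibrium. Take $\epsilon=\eta/4$ in Theorem 5, and recall from Lemma 9 that positive equilibrium bids are at least $\eta$. With probability at least $1-\rho$, after $O(NmL^4/(\sigma\rho))$ rounds we have $b_{ij}(t)>\eta/2$ if and only if $b^\star_{ij}>0$.

### 4.2 Tightness of the Bounds

The exponent in (11) is optimal up to a factor $O(L)$. The proof is in Appendix A.

**Proposition 13.** *Let $4\mid N$ and $0<\rho\le1/5$. There is a linear market with equal budgets and $u_{\min}=1$ in which, with probability greater than $\rho$, PR started from equal bids satisfies*

$$\|b(t)-b^\star\|_1\ge\frac1{15N}\exp\Big(-\frac{20\,\sigma\rho\,t}{N}\Big)$$

*for all $t$ and every equilibrium $b^\star$.*

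The same proof shows that some perturbation is necessary. With two buyers and two goods whose utilities are within $\delta$ of a tie, the bids can need $\Omega(1/\delta)$ rounds to approach equilibrium. This can be exponential in the input length.

In Theorem 1, the factor $\gamma GN^2/\sigma$ can be improved by at most $O(N)$. Take $C=[-1,1]^N$ with the maximum norm, $f=0$, $h=\frac G2\|x\|_2^2$ and $x(0)=0$. Coordinate $j$ moves by at most $|c_j|/(\gamma G)$ per step. With probability above $1/3$, some $|c_j|$ lies in $[\sigma/(2N),\sigma/N]$. The gap then stays at least $\sigma/(4N)$ for $\lfloor\gamma GN/(2\sigma)\rfloor$ steps.

## 5 Conclusion and Future Work

Under relative smoothness with a Lipschitz kernel, a random tilt suffices for polynomial convergence to high precision. In linear Fisher markets, the same is true of PR itself. Several questions remain.

- Is the floor in (16) necessary? Capping discards part of the price history, so the representation (12) no longer holds.
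- Is the extra factor $N$ lost in Lemma 3 necessary for some kernel?
- Theorem 5 has an initial phase of $O(NmL^4/(\sigma\rho))$ rounds. Can the factor $m$ be removed?
- Does PR remain polynomial in the smoothed sense when the buyers update one at a time, in cyclic or random order?

## References

[AO26] J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

[AS24] I. Anagnostides and T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. arXiv:2410.21636, 2024.

[BBC+19] H. H. Bauschke, J. Bolte, J. Chen, M. Teboulle, and X. Wang. On linear convergence of non-Euclidean gradient methods without strong convexity and Lipschitz gradient continuity. *J. Optim. Theory Appl.*, 182, 2019.

[BBT17] H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. *Math. Oper. Res.*, 42(2), 2017.

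[BDL11] J. Bolte, A. Daniilidis, and A. S. Lewis. Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.*, 36(1), 2011.

[BDX10] B. Birnbaum, N. R. Devanur, and L. Xiao. New convex programs and distributed algorithms for Fisher markets with linear and spending constraint utilities. Manuscript, 2010. Conference version: Distributed algorithms via gradient descent for Fisher markets, *EC*, 2011. Statement numbers refer to the manuscript.

[BE15] S. Bubeck and R. Eldan. The entropic barrier: A simple and optimal universal self-concordant barrier. In *COLT*, 2015. arXiv:1412.1587.

[BV06] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35(4), 2006.

[CC95] L. A. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations*. AMS, 1995.

[CC26] D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.

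[CCT18] Y. K. Cheung, R. Cole, and Y. Tao. Dynamics of distributed updating in Fisher markets. In *EC*, 2018.

[Chi24] L. Chizat. Annealed Sinkhorn for optimal transport: Convergence, regularization path and debiasing. arXiv preprint, 2024.

[CT80] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.*, 78(3), 1980.

[DPSV08] N. R. Devanur, C. H. Papadimitriou, A. Saberi, and V. V. Vazirani. Market equilibrium via a primal–dual algorithm for a convex program. *J. ACM*, 55(5), 2008.

[DTdB22] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.*, 194, 2022.

[Fra97] M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.*, 69, 1997.

[GK20] Y. Gao and C. Kroer. First-order methods for large-scale market equilibrium computation. In *NeurIPS*, 2020.

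[KLN23] Y. Kolumbus, M. Levy, and N. Nisan. Asynchronous proportional response dynamics in markets with adversarial scheduling. arXiv:2307.04108, 2023.

[LFN18] H. Lu, R. M. Freund, and Yu. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 28(1), 2018.

[MVV87] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 1987.

[Shm09] V. I. Shmyrev. An algorithm for finding equilibrium in the linear exchange model with fixed budgets. *J. Appl. Ind. Math.*, 3(4), 2009.

[ST04] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 51(3), 2004.

[TS15] N. Ta-Shma. A simple proof of the isolation lemma. ECCC TR15-080, 2015.

[Vaz10] V. V. Vazirani. Spending constraint utilities with applications to the Adwords market. *Math. Oper. Res.*, 35(2), 2010.

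[WZ07] F. Wu and L. Zhang. Proportional response dynamics leads to market equilibrium. In *STOC*, 2007.

[Zha09] L. Zhang. Proportional response dynamics in the Fisher market. In *ICALP*, 2009.

## A Missing Proofs

*Proof of Proposition 4.* Let $\alpha_k=96^{-k}$, $C=\prod_k[0,\alpha_k]$ and $\xi_k=x_k/\alpha_k$. Put $g_k=\max(0,\xi_k-2\xi_{k-1}+1)$ for $2\le k\le N$, and $g_1=g_{N+1}=0$. On $C$ we have $g_k\in[0,2]$. Define the convex differentiable function

$$f(x)=-\sum_kx_k+6\sum_k\alpha_kg_k^2 .$$

Its second derivative in a direction $(\alpha_kv_k)_k$ is at most

$$12\sum_{k\ge2}\alpha_k(v_k-2v_{k-1})^2\le25\sum_k\alpha_kv_k^2\le25\sum_k\frac{(\alpha_kv_k)^2}{x_k}.$$

So (2) holds with $\gamma=25$, for all $x\in C$ and all $y\in C$ with positive coordinates. Iteration (3) becomes $x_k\leftarrow\min\{\alpha_k,\,x_k\exp(-\partial_kf_c/25)\}$, where

$$\partial_kf_c=-1+c_k+12g_k-g_{k+1}/4\ \ge\ 12g_k-2 .$$

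Hence $\log\xi_k$ never rises by more than $2/25$ in one step. If $k\ge2$ and $\xi_{k-1}\le1/4$, then $g_k\ge1/2$, and $\log\xi_k$ falls by at least $4/25$.

Start with $\xi_k=1/4$ for all $k$, and let $t_k$ be the first time at which $\xi_k>1/4$. Coordinate $k$ falls during the first $t_{k-1}$ steps, and needs at least $2t_{k-1}$ further steps to recover. Thus $t_k\ge3t_{k-1}$. Since $t_1\ge1$, we get $t_N\ge3^{N-1}$.

At $x=\alpha$ every $g_k$ vanishes and $\partial_kf_c\le-1/2$. So this point is optimal, and by convexity $\operatorname{gap}(x)\ge\frac12(\alpha_N-x_N)$. Before time $t_N$ this is at least $\frac38\alpha_N$. □

*Proof of Proposition 13.* Take $N/4$ disjoint copies of a market with two buyers and two goods, with $\bar u_{ij}=1$ and budgets $B=2/N$. In one copy, let $\delta=\log\frac{u_{11}u_{22}}{u_{12}u_{21}}$. By (5),

$$\frac{b_{11}(t)\,b_{22}(t)}{b_{12}(t)\,b_{21}(t)}=e^{t\delta}.$$

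Almost surely $\delta\ne0$, and by symmetry we may assume $\delta>0$. If $b_{12}^\star$ and $b_{21}^\star$ were both positive, the optimality conditions of the two buyers would give $\delta\le0$. By symmetry again, assume $b^\star_{12}=0$. Then $b^\star_{11}=B$. The optimality condition of buyer 1 gives $b^\star_{22}=p_2^\star\ge e^{-2}p_1^\star\ge e^{-2}B$.

If $\|b(t)-b^\star\|_1\le e^{-2}B/2$, then $b_{11}(t)\ge B/2$ and $b_{22}(t)\ge e^{-2}B/2$. Since $b_{21}(t)\le B$, it follows that $b_{12}(t)\ge e^{-t\delta}B/30$. So in every case

$$\|b(t)-b^\star\|_1\ge\frac{e^{-t|\delta|}}{15N}.$$

The variable $\delta$ is a sum of four independent uniform variables on $[-\sigma,\sigma]$. Its density on that interval is at least $23/(96\sigma)>1/(5\sigma)$. Each copy therefore has $|\delta|\le20\sigma\rho/N$ with probability at least $8\rho/N$. Some copy does so with probability at least $1-e^{-2\rho}>\rho$. □
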